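\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pair}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Share}{\textsc{Averaged-Share}}
\newcommand{\Fill}{\textsc{Post-\&-Fill}}
\newcommand{\Final}{\textsc{Fill-\&-Correct}}

\begin{document}
\title{The Price of a Finite Market in Budget-Feasible Mechanism Design with Partial Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
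\maketitle

\begin{abstract}
\noindent In budget-feasible procurement, a buyer with a hard budget purchases services from sellers with private costs. When the services are divisible and every seller is negligible, the best approximation ratio of a truthful mechanism is $e/(e-1)$. We determine the exact first-order cost of sellers that are not negligible. Suppose that the buyer's valuation is separable concave and that no seller is worth more than a $\theta$ fraction of the optimum. We prove that, as $\theta\to0$, the best possible ratio is
\[
\frac{e}{e-1}+(0.1859\ldots)\,\theta+o(\theta),
\]
and we give the coefficient in closed form. The upper bound is achieved by deterministic mechanisms, and the lower bound holds already for identical linear valuations. Hence $e/(e-1)$ is unattainable for every $\theta>0$, and concavity costs nothing to first order. For mechanisms that are truthful and individually rational in expectation, the same expansion holds with any number of discrete levels of service, including the classical case of indivisible sellers.
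\end{abstract}

\section{Introduction}

An auctioneer wants to buy services from agents whose costs are private. She must make truthful bidding optimal for them, her payments may not exceed a budget, and she is compared with a buyer who knows the costs. Singer~\cite{singer} introduced this problem for agents who are hired entirely or not at all. Amanatidis, Klumper, Markakis, Sch\"afer and Tsikiridis~\cite{akmst} study it when agents can be hired in part, either for an arbitrary fraction of their service or for some number of discrete levels. The known results for divisible agents concern two regimes.

\smallskip\noindent\textbf{Large Markets:}
Anari, Goel and Nikzad~\cite{agn} showed that, for linear valuations, the optimal ratio tends to $e/(e-1)$ as each agent becomes negligible. Their mechanism loses an additional term that depends on the size of the agents, and they did not attempt to optimize it. Their lower bound does not show that any such term is needed.

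\smallskip\noindent\textbf{Arbitrary Markets:}
If one assumes only that each agent is affordable, the mechanisms of \cite{akmst} have ratio $2$ for linear valuations and $4+2\sqrt3$ for separable concave ones. The lower bound cited there is still the large-market bound $e/(e-1)$, and closing the gap is posed as an open problem.

\smallskip
These results leave open whether a finite market is harder than its limit at all and, if it is, by how much. We show that it is harder, and we find the exact rate at which the optimal ratio departs from $e/(e-1)$.

\subsection{Our Contributions}

Let $\vmax$ be the largest value of one agent's entire service. The \emph{largeness} of an instance is $\vmax/\OPT$. Let $\alpha(\theta)$ be the best ratio that truthful, individually rational, budget-feasible mechanisms can guarantee for divisible agents with separable concave valuations on instances of largeness at most $\theta$. Define
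\begin{equation}\label{eq:gamma}
\gamma=\frac{1}{2(e-1)^2}\left(\frac{3e^2(e-2)^2}{e^3-1}-\frac{2e-5}{e}\right)=0.07428\ldots
\end{equation}

\begin{theorem}\label{thm:main}
As $\theta\to0$, we have $1/\alpha(\theta)=1-1/e-\gamma\theta+o(\theta)$. Equivalently,
\[
\alpha(\theta)=\frac{e}{e-1}+\Big(\frac{e}{e-1}\Big)^2\gamma\,\theta+o(\theta).
\]
The same holds if all valuations are restricted to be identical and linear.
\end{theorem}

So the unavoidable loss, beyond the large-market guarantee, is asymptotically about $7.4\%$ of one agent. The theorem follows from the first two results below, and the third extends it.

\begin{itemize}
\item For every $\varepsilon>0$, we give a deterministic mechanism, \Final, that obtains value at least $(1-1/e)\OPT-(\gamma+\varepsilon)\vmax$ whenever the largeness is small enough (Section~\ref{sec:upper}, Theorem~\ref{thm:upper}). Natural mechanisms do worst when the bids follow one particular distribution very closely, and they have a surplus when the bids fluctuate around it. We move part of this surplus to the worst profiles, by offering each agent a menu that depends on the fluctuation of the other bids.

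\item We prove that no mechanism can replace $\gamma$ by a smaller constant (Section~\ref{sec:lower}, Theorem~\ref{thm:lower}). The proof tests the value and the budget against two different, correlated distributions. Both are built by giving complex values to the parameter of the hard distribution of~\cite{agn}. In particular, the lower end of the interval $[e/(e-1),2]$ in~\cite{akmst} is not the answer.

\item For every number $k\ge1$ of levels of service, the same expansion holds for mechanisms that are truthful and individually rational in expectation (Section~\ref{sec:levels}, Theorem~\ref{thm:levels}). For this class of mechanisms, to first order, one level, many levels and divisible agents are equally hard.
\end{itemize}

These results are asymptotic in $\theta$ and information-theoretic. We do not determine $\alpha(\theta)$ for a fixed $\theta$, and we do not analyze running times. An intermediate step does give the explicit guarantee $(1-1/e)\OPT-(e-2)\vmax$ on all instances with piecewise linear concave valuations (Lemma~\ref{lem:share}).

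\subsection{Further Related Work}

For indivisible agents with additive values, Chen, Gravin and Lu~\cite{cgl} proved lower bounds of $1+\sqrt2$ for deterministic mechanisms and $2$ for universally truthful ones. Gravin et al.~\cite{gjlz} obtained upper bounds of $3$ and $2$, respectively. Chan and Chen~\cite{cc} introduced sellers with several units, and Klumper and Sch\"afer~\cite{ks} were the first to treat affordable divisible agents outside large markets.

Two earlier guarantees are explicit in a largeness parameter. For equal linear values, \cite{agn} obtains a $(1-1/e)(1-6\theta/5)$ fraction of the optimum, where $\theta$ is the largest cost divided by the budget. For deterministic mechanisms with $k$ levels, \cite{akmst} obtains a ratio of about $2.618+3.17\theta$, where $\theta$ measures the value of a single level. Our parameter is the value-based alternative proposed in \cite{agn}, and it measures an entire agent. Rubinstein and Zhao~\cite{rz} go beyond $1-1/e$ in a different direction, on large markets that are not worst-case.

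We use several existing ideas. The distribution $F$ below and the price density $1/(1-t)$ come from \cite{agn}, which also computes each agent's offer from the other bids. Buying the cheapest fixed fraction of the optimal value is the approach of \cite{ks,akmst}. Our \Share\ rule averages a variant of Singer's proportional share rule over virtual budgets. Ha~\cite{ha} uses the same distribution of virtual budgets to average clinching auctions. Our main correction is a $U$-statistic in the sense of Hoeffding~\cite{hoeffding}, and the expansion of likelihood ratios in Section~\ref{sec:lower} is the one behind local asymptotic normality~\cite{vdv}.

\section{Model and Preliminaries}

\subsection{Divisible Agent Model}

There are $n$ agents and a budget $B$. Agent $i$ has a private cost $c_i\in[0,B]$ and a public, non-decreasing, concave valuation $v_i:[0,1]\to\mathbb R_{\ge0}$ with $v_i(0)=0$. A mechanism maps the bids to fractions $x_i\in[0,1]$ and payments $p_i$. The utility of agent $i$ is $p_i-c_ix_i$, and the value obtained is $\sum_iv_i(x_i)$. The benchmark is
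\[
\OPT(\cc)=\sup\Big\{\sum\nolimits_iv_i(x_i):\ \sum\nolimits_ic_ix_i\le B,\ x\in[0,1]^n\Big\},
\]
and $\vmax=\max_iv_i(1)$. We require truthfulness, individual rationality and $\sum_ip_i\le B$ on \emph{all} profiles. Only the approximation guarantee is restricted by largeness. Formally, $\alpha(\theta)$ is the infimum of the numbers $\alpha$ such that, for all $n$, $B$ and valuations, some mechanism obtains $\OPT(\cc)/\alpha$ whenever $\vmax\le\theta\OPT(\cc)$.

\begin{theorem}[\cite{at,myerson}]\label{thm:myerson}
If each $x_i$ is non-increasing in $c_i$ and integrable over $c_i\in[0,\infty)$, then the payments
\begin{equation}\label{eq:pay}
p_i(\cc)=c_ix_i(\cc)+\int_{c_i}^\infty x_i(b,\cc_{-i})\,db
\end{equation}
give a truthful, individually rational mechanism. Conversely, in every mechanism that is truthful and individually rational on $[0,T]^n$, each $x_i$ is non-increasing in $c_i$ and $p_i(\cc)\ge c_ix_i(\cc)+\int_{c_i}^Tx_i(b,\cc_{-i})\,db$.
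\end{theorem}

\subsection{The Hard Distribution}

Throughout, $\rho=1-1/e$ and $\beta=1-2/e$. Let $F(t)=\frac1{e(1-t)}$ for $t\in[0,\rho]$. This is a distribution function with an atom of mass $1/e$ at $0$. Its quantile function is $q_0(s)=(1-\frac1{es})^+$. Until Section~\ref{sec:lower}, $\E$ denotes expectation over $t\sim F$. Define
\[
\sigma(t)=\frac{1+t}{1-t}\,\mathbf 1\{t>0\}-(e-1),\qquad I=\E\sigma^2,\qquad g(t)=\mathbf 1\{t=0\}-\frac{\rho-t}{e-1},
\]
and let $\zeta^*$ be the projection of $g$ onto the orthogonal complement of $\{1,\sigma\}$ in $L^2(F)$. The two expressions in the next fact are the ones that our upper and lower bounds produce.

\begin{fact}\label{fact:gamma}
We have $\E g>0$, $\zeta^*(0)>0$, $(\beta-\gamma)/e<\gamma$, and
\[
\gamma=\frac\rho2-\frac{\beta}{e\rho}-\frac e2\,\E[(\zeta^*)^2]
=\frac{e^2-2e-1}{2eI}-\frac{\Var t-\E[t\sigma]^2/I}{2e\rho^2}.
\]
\end{fact}
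\begin{proof}
Direct integration gives $\E t=\beta$, $\E(\rho-t)^2=2\beta/e$, $\E\sigma=0$, $\E[t\sigma]=1/e$ and $I=(e^3-1)/(3e)$. Hence
\[
\Var t=\frac{2e-5}{e^2},\quad \E g=\frac{e-2}{e(e-1)},\quad \E[g\sigma]=-\frac{e-2}{e-1},\quad \Var g=\frac{(e-2)(e^2-3e+5)}{e^2(e-1)^2}.
\]
Since $\E[(\zeta^*)^2]=\Var g-\E[g\sigma]^2/I$, both expressions simplify to $\frac{e(e-2)^2}{2(e-1)^2I}-\frac{2e-5}{2e(e-1)^2}$, which is \eqref{eq:gamma}. Finally, $\zeta^*(0)=\rho-\E g-(e-2)/I=0.171\ldots$ and $(\beta-\gamma)/e=0.0698\ldots$
\end{proof}

\section{An Asymptotically Optimal Mechanism for Divisible Agents}\label{sec:upper}

Our mechanism combines two rules. The first is always budget-feasible, and it has a large surplus unless the costs look like $F$. The second is designed for costs that do look like $F$. The main result of this section is the following.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a $\theta_0>0$ with the following property. For all separable concave valuations, there is a deterministic, truthful, individually rational, budget-feasible mechanism that obtains value at least $\rho\OPT-(\gamma+\varepsilon)\vmax$ on every profile of largeness at most $\theta_0$.
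\end{theorem}

It suffices to prove this with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$. We normalize $B=\vmax=1$ and define all rules for arbitrary non-negative bids.

We may assume that the valuations are piecewise linear. Indeed, interpolate them at the multiples of $1/M$ for an integer $M\ge n^2/\varepsilon$. Scaling a feasible solution by $1-n/M$ and rounding it up to this grid keeps it feasible. Since $\OPT\le n$, the optimum drops by at most $\varepsilon$.

Let $J_i$ be the set of linear \emph{pieces} of $v_i$ with positive slope. Piece $j\in J_i$ has a length $\ell_j$, a value $w_j$ and a \emph{rate} $r_j=c_i\ell_j/w_j$. Note that $\sum_{j\in J_i}w_j\le1$. A \emph{rule} buys a fraction $x_j$ of each piece, and so hires agent $i$ to the extent $\sum_{j\in J_i}\ell_jx_j$. By concavity, it obtains value at least $\val:=\sum_jw_jx_j$. Payments are always given by \eqref{eq:pay}, so they are linear and monotone in the rule.

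\subsection{A Rule That Is Always Budget-Feasible}

Sort the pieces by increasing rate, with ties broken lexicographically, and lay them out on $[0,\infty)$ as consecutive intervals of lengths $w_j$. Let $r(k)$ be the rate at position $k$, with $r(k)=\infty$ after the last piece. Put
\[
m=\OPT,\qquad\lambda=\beta m,\qquad t_j=\lambda r_j,\qquad q(s)=\lambda r(sm),\qquad \hat q=\min\{q,1\}.
\]
We write $\pay$ for $\lambda$ times the total payment, so budget-feasibility means $\pay\le\lambda$. The optimum buys the positions $[0,m]$, and therefore $\int_0^1q\le\beta=\int_0^1q_0$. We measure the distance of the profile from $F$ by
\[
D=m\int_0^1\big((\hat q-q_0)^2+(1-es)^+\hat q\big)\,ds+m\Big(\beta-\int_0^1\hat q\,ds\Big)\in[0,2m].
\]
We write $m_i,\lambda_i,D_i$ for these quantities computed without agent $i$. They do not depend on $c_i$, and $m-1\le m_i\le m$.

\begin{lemma}\label{lem:stable}
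There is an absolute constant $C_0$ such that $|D-D_i|\le C_0$ whenever $m\ge2$.
\end{lemma}
\begin{proof}
Let $P(k)=\min\{\lambda r(k),1\}$. Then $D=\beta m+\int_0^m\Phi(P(k),k/m)\,dk$ for a fixed Lipschitz function $\Phi$ on $[0,1]^2$. Removing agent $i$ replaces $P(k)$ by a number in $[P(k)-1/m,\,P(k+1)]$. As $P$ is monotone and bounded by $1$, the total change over $[0,m_i]$ is at most $2$. The second argument of $\Phi$ changes by at most $1/m$, and the range of integration by at most $1$.
\end{proof}

\begin{mechanism}[\Share]
Let $\psi(u)=(1-\ln(1+(e-2)u))^+$. For $j\in J_i$, let $A_j$ be the total value of the pieces of other agents that precede $j$. Buy the fraction $\psi(r_j(A_j+1))$ of piece $j$.
\end{mechanism}

\begin{lemma}\label{lem:share}
\Share\ is monotone and budget-feasible, and it has $\val\ge\rho m-(e-2)+D/8$.
\end{lemma}
\begin{proof}
Both $r_j$ and $A_j$ are non-decreasing in $c_i$, which gives monotonicity. Since $\psi(0)=1$ and $\int_0^\infty\psi=1$, the rule is an average, over a random $U$ of mean $1$, of the rules in which $j$ wins if $r_j(A_j+1)\le U$.

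Fix $U$. Let $V$ be the total value of the winning pieces, and let $r^*$ be the largest threshold rate of a winning piece. If the last winning piece $j$ has rate $r^*$, then $r^*V\le r_j(A_j+1)\le U$. Otherwise, take a piece with threshold $r^*$, and raise its owner's bid until its rate is just below $r^*$. It still wins, and it now follows all the originally winning pieces of the other agents. In the limit we again get $r^*V\le U$. The total payment is at most $r^*V$, so the average rule is budget-feasible.

For the value, let $h_s(u)=u-\ln(1+esu)$. Since $A_j$ is at most the position of $j$,
\[
\val\ge m\int_0^1\Big(1-\ln\big(1+e(s+\tfrac1m)q\big)\Big)ds\ge m\int_0^1\big(1+h_s(q)-q\big)\,ds-e\beta .
\]
We have $e\beta=e-2$ and $\int_0^1(1+h_s(q_0))\,ds=\rho+\beta$. It therefore suffices to show that
\[
8\big(h_s(q)-h_s(q_0)\big)\ge(\hat q-q_0)^2+(1-es)^+\hat q+(q-\hat q).
\]
On $[1,\infty)$ we have $h_s'\ge1/(1+e)$, so we may assume $q\le1$. If $es\ge1$, then $h_s'(q_0)=0$ and $h_s''\ge1/4$ on $[0,1]$. If $es<1$, then $q_0=0$ and $h_s(q)\ge(1-es)q+(esq)^2/8$. The inequality follows in both cases.
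\end{proof}

\subsection{Critical Profiles and Menus}

Call a profile \emph{critical} if $D\le3m^{3/4}$, and put $d=\sqrt{D/m}$. We use a second parameter $\eta>0$, which is chosen small in terms of $\varepsilon$. Constants in $O(\varepsilon)$ are absolute. Constants in $O(\eta)$ and $O(\sqrt\eta)$ may depend on $\varepsilon$, but not on $\eta$. All other asymptotic notation refers to $m\to\infty$ with $\varepsilon$ and $\eta$ fixed, uniformly over critical profiles. In particular, $d=o(1)$.

A \emph{test function} is a Lipschitz function $f$ on $[0,\infty)$ that vanishes on $[\rho-\tau,\infty)$ for some $\tau>0$. It is \emph{balanced} if $\E f=0$. For a test function $f$ and a function $L$ of two variables, let
\[
\av f=\frac1m\sum_jw_jf(t_j),\qquad[f]=\av f-\E f,\qquad\pair L=\frac1m\sum_i\sum_{j,j'\in J_i}w_jw_{j'}L(t_j,t_{j'}).
\]
As before, $[f]_i$ is computed without agent $i$, using $m_i$ and $\lambda_i$.

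\begin{lemma}\label{lem:stats}
The following hold on critical profiles.
\begin{enumerate}
\item[(i)] For fixed $\tau>0$, $q=q_0+o(1)$ uniformly on $[0,1-\tau]$. The pieces with $t_j\le t$ have total value $(F(t)+o(1))m$, uniformly for $t\in[\tau,\rho-\tau]$. A fixed test function $f$ has $\av f=\int_0^1f(\hat q)$ and $|[f]|\le\mathrm{Lip}(f)\,d$ for large $m$.
\item[(ii)] For smooth $f$ on $[0,1]$,
$\int_0^1(f(\hat q)-f(q_0))=\int_{1/e}^1f'(q_0)(\hat q-q_0)+o(d)$.
\item[(iii)] For a smooth test function $f$,
\[
[f]_i=[f]-\frac1m\sum_{j\in J_i}w_jf(t_j)+\frac{m-m_i}{m}\,\E[f-tf']+o(1/m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The monotone function $\hat q$ is within $L^2$-distance $d$ of the continuous function $q_0$, which is strictly increasing on $[1/e,1]$. This gives (i).

For (ii), the Taylor remainder is $O(d^2)$. The definition of $D$ gives $\int_0^{1/e}\hat q\le d^2/(e\tau)+\sqrt\tau\,d$ for every $\tau\in(0,1/e)$, so this integral is $o(d)$.

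For (iii), expand $\frac1{m_i}\sum_{j\notin J_i}w_jf(t_jm_i/m)$ to first order in $(m-m_i)/m$, and use (i).
\end{proof}

\emph{Posting the price} $\tau$ to agent $i$ means buying each of her pieces with $\lambda_ir_j\le\tau$, at the rate $\tau/\lambda_i$. The \emph{menu} of a test function $\delta$ is the signed mixture of posted prices with density $-\delta'(\tau)/(1-\tau)$. Put
\[
x_\delta(t)=\int_t^\infty\frac{-\delta'(\tau)}{1-\tau}\,d\tau,\qquad p_\delta(t)=\int_t^\infty\frac{-\tau\delta'(\tau)}{1-\tau}\,d\tau .
\]
Applying this menu to piece $j\in J_i$, with an amplitude $A$ that does not depend on $c_i$, adds $Ax_\delta(\lambda_ir_j)$ to $x_j$. It adds $Aw_j\frac{\lambda}{\lambda_i}p_\delta(\lambda_ir_j)$ to $\pay$. If all amplitudes are $o(1)$, then replacing each $\lambda_i$ by $\lambda$ changes the totals by $o(1)$. Fubini's theorem gives
\begin{equation}\label{eq:menu}
x_\delta-p_\delta=\delta,\qquad x_\delta(0)=e\,\E\delta,\qquad \E p_\delta=-\E[t\delta']=\E[\delta\sigma]+(e-1)\E\delta .
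\end{equation}
Here we used $F'(\tau)=F(\tau)/(1-\tau)$ and $\E[\sigma\mathbf 1\{t\le\tau\}]=F(\tau)\big(\frac{\tau}{1-\tau}-(e-1)\big)$.

\subsection{A Rule for Critical Profiles}

Fix a smooth non-decreasing function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[\eta,\infty)$. Let
\[
\bar\chi=1-\chi,\qquad H(t)=\int_t^\infty\bar\chi,\qquad\omega(s)=\chi(q_0(s)),\qquad K=\Big(2\int_0^\rho\chi'F'\Big)^{-1}=\frac e2+O(\eta).
\]

\begin{mechanism}[\Fill]
Add the following two parts.
\begin{enumerate}
\item Apply the menu of $H$ to every piece, with amplitude $1$.
\item For each $s\in[1/e,1]$, with weight $\omega(s)\,ds/s$, buy the positions $[0,sm]$, except for the pieces $j\in J_i$ with $\lambda_ir_j>\rho+\eta$.
\end{enumerate}
\end{mechanism}

Substituting $s=F(\tau)$ shows that the total weight of the two parts is $\int_0^\rho d\tau/(1-\tau)=1$. The rule is monotone, because raising a bid moves the agent's pieces back and can only lower $m$. The effect of the agents' sizes on the payments is described by
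\[
L_0(t,t')=\int_0^{\rho-\eta}\frac{\mathbf 1\{\max(t,t')\le\tau\}}{2F(\tau)}\,d\tau-\frac{(\rho-\eta-t)^+(\rho-\eta-t')^+}{2\rho}.
\]

\begin{lemma}\label{lem:fillpay}
On critical profiles, part 2 has $\pay\le\lambda-m\int_0^1(1-\omega)q+\pair{L_0}+O(\eta)$.
\end{lemma}
\begin{proof}
Let $\bar t=\rho+2\eta$, $Q(k)=\min\{\lambda r(k),\bar t\}$ and $S=\lambda-\int_0^mQ\ge0$. For large $m$, no piece is bought at a rate above $\bar t/\lambda$.

For fixed $R$, consider the rule that buys the non-excluded positions in $[0,R]$ if $R\le\OPT$, and nothing otherwise. Let $P_i(R)$ be $\lambda$ times its payment to agent $i$. When one agent raises her bid, the optimum stays in $[m-1,m]$. Hence, with $\bar\omega(R)=\omega(R/(m-1))$,
\begin{equation}\label{eq:targets}
\pay\le\int_0^m\sum_iP_i(R)\,\bar\omega(R)\,\frac{dR}R .
\end{equation}

We bound $P_i(R)$ in two ways. Let $V_i=V_i(R)$ and $V_i^+$ be the values that agent $i$ owns in $[0,R]$ and in $(R,R+1]$, so that $V_i+V_i^+\le1$. Consider the point of her supply that has $V_i-u$ of her own value before it. It leaves $[0,R]$ once it is overtaken by the first $u$ units that the other agents own after $R$. These units end by position $R+u+V_i^+$. Therefore
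\[
P_i(R)\le\int_0^{V_i}Q(R+u+V_i^+)\,du\le \bar P_i(R):=\int_0^{V_i}Q(R+u)\,du+V_i^+\big(Q(R+1)-Q(R)\big).
\]

For the second bound, let $R\in[m-1,m]$ and $\Delta_i=\sum_{j\in J_i}w_j(\rho-\eta-t_j)^+$. By Lemma~\ref{lem:stats}(i), $Q(R)>\rho-\eta$. Thus $\lambda$ times the cost that agent $i$ incurs is at most $V_iQ(R)-\Delta_i\le\bar P_i(R)-\Delta_i$. The minimum cost of obtaining value $R$ is concave in her bid, and its derivative is the quantity she supplies in $[0,R]$. Nothing is bought once this cost exceeds $1$. So $\lambda$ times her utility is at most $\lambda-\int_0^RQ\le S+\bar t(m-R)$. Together with the first bound, this gives
\[
P_i(R)\le\bar P_i(R)-\big(\Delta_i-S-\bar t(m-R)\big)^+\qquad\text{for }R\in[m-1,m].
\]

Substituting both bounds into \eqref{eq:targets} leaves four terms.

\emph{The main term} comes from $\sum_iV_iQ(R)=RQ(R)$. It is
\[
\int_0^mQ\bar\omega\,dR\le\lambda-S-m\int_0^1(1-\omega)q\,ds+2\eta.
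\]
Indeed, $\bar\omega(R)-\omega(R/m)$ has integral at most $1$, and $Q\le2\eta$ wherever $\omega(R/m)<1$.

\emph{The second term} comes from $\int_0^{V_i}(Q(R+u)-Q(R))\,du$. Let $Z=Z(\tau)$ be the total value of the pieces with $t_j\le\tau$. Almost everywhere, $Q(R+u)-Q(R)$ is the measure of the set of $\tau\in[0,\bar t]$ with $R<Z(\tau)\le R+u$. A fixed $\tau$ contributes
\[
\sum_i\int_0^{\min\{Z,m\}}\big(V_i(R)-(Z-R)\big)^+\bar\omega(R)\frac{dR}R\le\frac{\sum_iV_i(\min\{Z,m\})^2}{2\max\{Z-1,(m-1)/e\}} .
\]
This is at most $e$, and $Z=(F(\tau)+o(1))m$ for $\tau\in[\eta,\rho-\eta]$. Integrating over $\tau$ gives at most the first part of $\pair{L_0}$, plus $O(\eta)$.

\emph{The third term} comes from $V_i^+$. It is $O(1/m)$, because $\sum_iV_i^+\le1$, $\int_0^m(Q(R+1)-Q(R))\,dR\le\bar t$ and $\bar\omega(R)/R=O(1/m)$.

\emph{The last term} is subtracted. Since $\Delta_i\le\bar t$ and $\sum_i\Delta_i\le\bar tm$, it is at least
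\[
\sum_i\frac{((\Delta_i-S)^+)^2}{2\bar tm}\ge\sum_i\frac{\Delta_i^2}{2\bar tm}-S\ge\sum_i\frac{\Delta_i^2}{2\rho m}-S-O(\eta).
\]
The sum on the right is the second part of $\pair{L_0}$, and $S$ cancels against the main term.
\end{proof}

\begin{lemma}\label{lem:fill}
On critical profiles, \Fill\ satisfies
\begin{align*}
\val&\ge\rho m+m[x_H]-O(\eta)-o(D),\\
\pay&\le\lambda+m[x_H]-Km[\bar\chi]^2+\pair{L_0}+O(\eta)+o(D).
\end{align*}
\end{lemma}
\begin{proof}
The functions $x_H$, $p_H$, $tx_H'$ and $tp_H'$ are $O(\eta)$. So part 1 has value $m\av{x_H}+O(\eta)$ and adds $m\av{p_H}+O(\eta)$ to $\pay$.

Without the exclusions, part 2 would have value $m\int_0^1\omega$. The excluded pieces in $[0,m]$ lie in the last $D/\eta^2$ positions, where the total weight is $O(D/m)$. They therefore cost $o(D)$. Since $\E x_H=\int_{1/e}^1(1-\omega)$, the bound on $\val$ follows.

For the payments, note that $H'(q_0)=-(1-\omega)$ and $\E p_H=\int_0^1(1-\omega)q_0$. Lemma~\ref{lem:fillpay} and $x_H=H+p_H$ then give
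\[
\pay\le\lambda+m[x_H]-m\int_0^1\big(H(q)-H(q_0)-H'(q_0)(q-q_0)\big)\,ds+\pair{L_0}+O(\eta).
\]
The integrand is non-negative, because $H''=\chi'\ge0$. Restrict the integral to $[1/e,F(\eta)]$, where $q-q_0=o(1)$ uniformly. By Taylor's theorem and then Cauchy--Schwarz, it is at least
\[
\frac12\int_{1/e}^1\chi'(q_0)(\hat q-q_0)^2-o(d^2)\ge K\Big(\int_{1/e}^1\chi'(q_0)(\hat q-q_0)\Big)^2-o(d^2).
\]
By Lemma~\ref{lem:stats}(ii), this equals $K[\bar\chi]^2-o(d^2)$.
\end{proof}

\subsection{Three Corrections}

The term $Km[\bar\chi]^2$ is a surplus that is present only when the bids fluctuate. The first correction trades it for a term that is present without fluctuation. The second makes the remaining loss uniform over the agents' costs. The third restores the budget. All three use menus of balanced test functions, with amplitudes $o(1)$.

\smallskip\noindent\textbf{Correction 1.}
Smooth test functions are dense in $L^2(F)$. We can therefore fix one, $\zeta$, depending only on $\varepsilon$, with $\E\zeta=\E[\zeta\sigma]=0$ and $\|\zeta-\zeta^*\|_{L^2(F)}\le\varepsilon$. As $F$ has an atom at $0$, we have $\zeta(0)>0$. By \eqref{eq:menu}, $\E x_\zeta=\E p_\zeta=\E[t\zeta']=0$.

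Let $\kappa$ be a smooth test function with $-1\le\kappa'\le0$ and $\kappa'=-1$ on $[0,\rho-\eta]$. Put
\[
\tilde g=\bar\chi-\frac{\kappa}{e-1},\qquad y=K(\zeta-2\tilde g).
\]
Then $\|\tilde g-g\|_{L^2(F)}=O(\sqrt\eta)$. \emph{We apply the menu of $\zeta$ to the pieces of agent $i$, with amplitude $[y]_i$.}

We have $\E[\bar\chi-t\bar\chi']=1/e+O(\eta)$ and $\E[\kappa-t\kappa']=\rho+O(\eta)$. Since $\rho/(e-1)=1/e$, it follows that $\E[y-ty']=O(\eta)$. Write $(f\otimes h)(t,t')=\frac12(f(t)h(t')+f(t')h(t))$. By Lemma~\ref{lem:stats}(iii), the correction adds
\begin{equation}\label{eq:corr1}
m[y][x_\zeta]-\pair{y\otimes x_\zeta}+O(\eta)\ \text{ to }\val,\qquad
m[y][p_\zeta]-\pair{y\otimes p_\zeta}+O(\eta)\ \text{ to }\pay .
\end{equation}

Apply Lemma~\ref{lem:stats}(ii) to $\kappa(t)+t$, whose derivative vanishes on $[0,\rho-\eta]$. Together with $|\int_0^1(\hat q-q_0)|\le d^2$, this gives $[\kappa]=O(\sqrt\eta)\,d$. So the surplus covers the new quadratic term:
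\begin{equation}\label{eq:square}
Km[\bar\chi]^2+m[y][\zeta]=Km\big([\bar\chi]-[\zeta]\big)^2+\frac{2Km}{e-1}[\kappa][\zeta]\ge-O(\sqrt\eta)\,D .
\end{equation}
The loss that remains is $\pair L$, where $L=L_0+y\otimes\zeta$. For small $\eta$, Fact~\ref{fact:gamma} gives
\begin{align}
\E L(t,t)&=\frac\rho2-\frac\beta{e\rho}+K\,\E[\zeta^2-2\tilde g\zeta]+O(\eta)=\gamma+O(\varepsilon),\label{eq:diag}\\
\E L(0,t)&=\frac\rho2-\frac1{2e}-K\zeta(0)\,\E\tilde g+O(\eta)\le\frac\beta2+O(\varepsilon).\label{eq:off}
\end{align}

\smallskip\noindent\textbf{Correction 2.}
The ratio between the rates of two pieces of one agent is determined by their slopes, so it is public. We use this to spread the loss of each pair of pieces evenly.

\begin{lemma}\label{lem:flatten}
There are a test function $u$ with values in $[0,1]$ and, for every $a\in(0,1]$, balanced test functions $\delta_a^1,\delta_a^2$ such that
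\[
L(at,t)-\delta_a^1(at)-\delta_a^2(t)\le(\gamma+O(\varepsilon))\,\frac{u(at)+u(t)}2\qquad\text{for all }t\ge0 .
\]
All these functions have a common Lipschitz constant and vanish on a common interval $[\rho-\tau,\infty)$.
\end{lemma}
\begin{proof}
Take $u$ non-increasing with $\E u\ge1-\varepsilon$. For a test function $f$, the function $f^\circ=f-(\E f/\E u)u$ is balanced. Let $f_a(t)=L(at,t)$. Since $\E f_a$ is continuous on $[0,1]$, \eqref{eq:diag} and \eqref{eq:off} give an $a_0\in(0,\varepsilon]$ such that $\E f_a\le\gamma+O(\varepsilon)$ for $a\ge1-a_0$, and $\E f_a\le\beta/2+O(\varepsilon)$ for $a\le a_0$.

\smallskip\noindent\underline{Case 1:} $a\ge1-a_0$. Take $\delta^1_a=0$ and $\delta^2_a=f_a^\circ$. The left side is at most $(\gamma+O(\varepsilon))u(t)$, and $u(t)\le u(at)$.

\smallskip\noindent\underline{Case 2:} $a\le a_0$. Let $u_0(t)=u(t/a_0)$. Then $u_0(at)\ge u(t)$ and $\E u_0\le1/e+O(\varepsilon)$. Take $\delta_a^1=\frac{\beta-\gamma}2u_0^\circ$ and $\delta_a^2=f_a^\circ$. The left side is at most
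\[
\Big(\frac\gamma2+O(\varepsilon)\Big)u(t)+\Big(\frac{\beta-\gamma}{2e}+O(\varepsilon)\Big)u(at),
\]
which suffices because $(\beta-\gamma)/e<\gamma$.

\smallskip\noindent\underline{Case 3:} $a_0<a<1-a_0$. If $f$ vanishes on $[\frac12,\infty)$, then $\E f=-\int_0^{1/2}f'(\tau)F(\tau)\,d\tau$ and $\E f(t/a)=-\int_0^{1/2}f'(\tau)F(a\tau)\,d\tau$. The functions $F(\tau)$ and $F(a\tau)$ are linearly independent on $[0,\frac12]$. We can therefore choose $f'$ in their span so that $\E f=\E f_a$ and $\E f(t/a)=0$. Take $\delta_a^1(t)=f(t/a)$ and $\delta_a^2=f_a-f$, which makes the left side $0$. The Lipschitz constants are bounded, because the inverse of the Gram matrix of the two functions is continuous on $[a_0,1-a_0]$.
\end{proof}

\emph{For every ordered pair of pieces of agent $i$, possibly equal, whose slopes have ratio $a\le1$, we apply the menu of $\delta_a^1$ to the steeper piece and the menu of $\delta_a^2$ to the other one. In each case, the amplitude is the value of the partner piece divided by $m_i$.}

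Let $\Pi$ be $1/m$ times the sum, over all these pairs, of $w_jw_{j'}\big(p_{\delta^1_a}(t_j)+p_{\delta_a^2}(t_{j'})\big)$, where $j$ denotes the steeper piece. Define $\Pi'$ in the same way with $x$ in place of $p$. Up to $o(1)$, the correction adds $\Pi'$ to $\val$ and $\Pi$ to $\pay$. Every agent has total value at most $1$, so Lemma~\ref{lem:flatten} gives
\begin{equation}\label{eq:flat}
\pair L-(\Pi'-\Pi)\le(\gamma+O(\varepsilon))\av u\le\gamma+O(\varepsilon).
\end{equation}

\smallskip\noindent\textbf{Correction 3.}
Collect the payment terms obtained so far in
\[
G=m[x_H]-Km[\bar\chi]^2+m[y][p_\zeta]+\pair{L_0}-\pair{y\otimes p_\zeta}+\Pi .
\]
By Lemma~\ref{lem:fill}, \eqref{eq:corr1}, \eqref{eq:square} and \eqref{eq:flat}, we now have, up to errors $O(\sqrt\eta)(1+D)$,
\[
\pay\le\lambda+G\qquad\text{and}\qquad\val\ge\rho m-\gamma-O(\varepsilon)+G .
\]
Fix, independently of $\varepsilon$ and $\eta$, a balanced test function $\delta_0$ with $\E[\delta_0\sigma]=1$. By \eqref{eq:menu}, $\E x_{\delta_0}=\E p_{\delta_0}=1$. \emph{We apply the menu of $\delta_0$ to the pieces of agent $i$, with amplitude $-G_i/m_i$}, where $G_i$ is $G$ computed without agent $i$.

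\begin{lemma}\label{lem:corrected}
If $\eta$ is small enough and $m$ is large enough, then on critical profiles \Fill\ with the three corrections satisfies
\[
\pay\le\lambda+\varepsilon^2(1+D)\qquad\text{and}\qquad\val\ge\rho m-\gamma-O(\varepsilon)-\varepsilon^2(1+D).
\]
\end{lemma}
\begin{proof}
We first check that $G_i/m_i=G/m+O(\eta)/m$. By Lemma~\ref{lem:stats}(iii), removing an agent changes $[x_H]$ by $O(\eta)/m$. It changes $[\bar\chi]^2$ and $[y][p_\zeta]$ by $o(1/m)$, since each factor is $o(1)$. The last three terms of $G$ are $O(1)$ and change by $O(1/m)$, as they are built from uniformly Lipschitz functions.

Consequently, Correction 3 adds $-G(1+[x_{\delta_0}])+O(\eta)$ to $\val$ and $-G(1+[p_{\delta_0}])+O(\eta)$ to $\pay$. Both $|[x_{\delta_0}]|$ and $|[p_{\delta_0}]|$ are at most an absolute constant times $d$. Since $|x_H'|\le2$ and $x_H'$ vanishes beyond $\eta$, Lemma~\ref{lem:stats}(ii) gives $[x_H]=O(\sqrt\eta)\,d$. The other terms of $G$ are $O(1+D)$. Hence $|G|\,d\le O(\sqrt\eta)D+o(1+D)$.

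So the correction removes $G$ from both bounds, up to an error $O(\sqrt\eta)(1+D)$. It remains to choose $\eta$ small enough.
\end{proof}

\subsection{The Final Mechanism}

\begin{mechanism}[\Final]
Let $x^{\mathrm S}$ be the \Share\ rule, and let $x^{\mathrm F}$ be \Fill\ with the three corrections. Let $m_0$ be large in terms of $\varepsilon$ and $\eta$. For every agent $i$, proceed as follows.
\begin{enumerate}
\item If $m_i<m_0$, buy nothing from her.
\item Otherwise, set $\mu_i=(1-\varepsilon)\min\{1,(2-D_i/m_i^{3/4})^+\}$ and $\nu_i=1-8\varepsilon^2(D_i+C_0+1)/m_i$. Buy the fraction $\nu_i\big((1-\mu_i)x_j^{\mathrm S}+\mu_ix_j^{\mathrm F}\big)$ of each piece $j\in J_i$.
\item Pay her according to \eqref{eq:pay}.
\end{enumerate}
\end{mechanism}

We call $(1-\mu_i)x_j^{\mathrm S}+\mu_ix_j^{\mathrm F}$ the \emph{mixed rule}. For small $\varepsilon$ and large $m_0$, we have $\nu_i\in[0,1]$.

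\begin{lemma}\label{lem:monotone}
If $m_i\ge m_0-1$, then for each $j\in J_i$ the mixed rule is non-increasing in $c_i$ and takes values in $[0,1]$.
\end{lemma}
\begin{proof}
Fix $\cc_{-i}$, and view the rule as a function of $t=\lambda_ir_j$. We may assume that $\mu_i>0$. Then $\cc_{-i}$ is itself critical, so all amplitudes are $o(1)$. The corrections therefore add a function with Lipschitz constant $o(1)$ that vanishes on a fixed interval $[\rho-\tau,\infty)$.

The uncorrected parts are monotone, and we claim that together they decrease on $[0,\rho-\tau]$ at a rate bounded away from $0$. On some fixed interval $[0,\eta']$, the function $x_H$ decreases at rate at least $1/2$, and it carries the same weight $\mu_i$ as the corrections. On $[\eta',\rho-\tau]$, we have $x_j^{\mathrm S}=1-\ln(1+et\,k(t))$, where $k(t)=(A_j+1)/m_i=F(t)+o(1)$ is non-decreasing. This decreases at rate at least $1/3$ and has weight at least $\varepsilon$. Relative to the weight $\mu_i$, both rates dominate the corrections for large $m_0$, which proves monotonicity.

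By \eqref{eq:menu}, the corrections vanish at $t=0$. So the rule starts at a value of at most $1$ and decreases to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Neither $m_i$ nor $\nu_i$ depends on $c_i$. Truthfulness and individual rationality thus follow from Lemma~\ref{lem:monotone} and Theorem~\ref{thm:myerson}. If $m<m_0$, nothing is bought, so assume $m\ge m_0$.

Define $\mu$ like $\mu_i$, but from $D$ and $m$. On a non-critical profile, Lemma~\ref{lem:stable} gives $\mu_i=\mu=0$ for all $i$. On a critical profile, $|\mu_i-\mu|=O(m^{-3/4})$, and $\mu_i=\mu$ unless $D\ge m^{3/4}/2$. The absolute contributions of all agents to $\val$ and $\pay$ sum to $O(m)$ under both $x^{\mathrm S}$ and $x^{\mathrm F}$. Replacing every $\mu_i$ by $\mu$ therefore changes the totals by $o(D)$.

Moreover, $(1-\mu)(D/8-1)\ge\varepsilon(D/8-1)$, since either $\mu=1-\varepsilon$ or $D\ge8$. By Lemmata~\ref{lem:share} and~\ref{lem:corrected}, the mixed rule satisfies
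\[
\pay\le\lambda+2\varepsilon^2(1+D),\qquad\val\ge\rho m-\gamma-O(\varepsilon)+\frac{\varepsilon D}8-2\varepsilon^2(1+D).
\]

Its payments are non-negative by Lemma~\ref{lem:monotone}, and $\nu_i\le1-8\varepsilon^2(1+D)/m$. Since $\lambda=\beta m$ and $8\beta>2$, the final mechanism has $\pay\le\lambda$.

If $m\ge m_0+1$, no agent is discarded in step 1, and $\nu_i\ge1-8\varepsilon^2(D+2C_0+1)/(m-1)$. The displayed lower bound on $\val$ is at most $m$. Scaling by the $\nu_i$ therefore lowers it by at most $9\varepsilon^2D+O(\varepsilon)$. For small $\varepsilon$, the term $\varepsilon D/8$ covers all the losses proportional to $D$. Thus $\val\ge\rho m-\gamma-O(\varepsilon)$, and we can take $\theta_0=1/(m_0+2)$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ and all sufficiently small $\theta>0$, there are $n$ and $B$ such that the following holds for $n$ agents with $v_i(x)=x$. Every truthful, individually rational, budget-feasible mechanism obtains value at most $\rho\OPT-(\gamma-\varepsilon)$ on some profile whose largeness lies in $[(1-\varepsilon)\theta,\theta]$.
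\end{theorem}

Averaging the value and the budget constraint over one common distribution cannot prove this. Posting prices with density $1/(1-\tau)$ on $[0,\rho]$ gives $x_i-p_i=(\rho-c_i)^+$ on every profile, while $\rho\OPT\le B+\sum_i(\rho-c_i)^+$, and the same is true in any unit of money. We therefore give different weights to the two constraints.

Fix $T\in(\rho,1)$ and let $B=(e-2)(1-T)n$. We only use costs in $[0,T]$, which are affordable for large $n$. In this section, $\val=\sum_ix_i$, $\pay=\sum_ip_i$, and $o(1)$ refers to $n\to\infty$. By Theorem~\ref{thm:myerson}, we may lower the payments to $p_i=c_ix_i+\int_{c_i}^Tx_i$.\footnote{We may also assume that the mechanism is measurable. Round every bid up to a positive multiple of $T/M$ before running it. This preserves monotonicity and budget-feasibility, and its effect on $\OPT$ vanishes as $M\to\infty$. The same step shows that zero costs are not essential.}

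\subsection{Two Weight Functions}

For a complex number $z$ near $1$, let $P_z$ be the complex measure on $[0,T]$ with
\[
P_z([0,t])=\frac{1-zT}{1-zt}.
\]
It has total mass $1$, and $P_1$ is a probability measure. From now on, $\E$ refers to independent costs drawn from $P_1$. The density $h_z$ of $P_z$ with respect to $P_1$ is given by $h_z(0)=\frac{1-zT}{1-T}$ and $h_z(t)=h_z(0)\frac{z(1-t)^2}{(1-zt)^2}$ for $t>0$.

Let $\sigma_T$ and $\sigma_T^{(2)}$ be the first two derivatives of $\ln h_z$ at $z=1$, and let $I_T=\E\sigma_T^2$. Differentiating $\E h_z=1$ gives $\E\sigma_T=0$ and $\E\sigma^{(2)}_T=-I_T$. At $T=\rho$, the objects $P_1$, $\sigma_T$ and $I_T$ become $F$, $\sigma$ and $I$.

\begin{lemma}\label{lem:indifferent}
For every $i$ and $\cc_{-i}$, we have $\int(x_i-zp_i)\,dP_z(c_i)=x_i(0,\cc_{-i})\,P_z(\{0\})$.
\end{lemma}
\begin{proof}
For a posted price $\tau$, the left side is $(1-z\tau)P_z([0,\tau])=P_z(\{0\})$. Up to a null set, a monotone rule is a mixture of posted prices of total weight $x_i(0,\cc_{-i})$.
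\end{proof}

Let $Y\sim\mathcal N(0,I_T)$. Let $\varphi(y)=\sum_\xi a_\xi e^{\mathrm i\xi y}$ be a real periodic trigonometric polynomial with $\min\varphi>0$ and $\E\varphi(Y)=1$. Put $\pi_\xi=a_\xi e^{-\xi^2I_T/2}$ and $z_\xi=1+\mathrm i\xi/\sqrt n$, and define
\[
W(\cc)=\sum_\xi\pi_\xi\prod_ih_{z_\xi}(c_i),\qquad W'(\cc)=\sum_\xi\pi_\xi z_\xi\prod_ih_{z_\xi}(c_i).
\]
Both functions are real, because the terms for $\xi$ and $-\xi$ are conjugate. Also, $\E W=\sum_\xi\pi_\xi=1$.

The budget equals $n\E[c_1\mathbf 1\{c_1\le\rho\}]$. Hence the variables
\[
Y_n=\frac1{\sqrt n}\sum_i\sigma_T(c_i),\qquad U_n=\frac1{\sqrt n}\Big(\sum_ic_i\mathbf 1\{c_i\le\rho\}-B\Big)
\]
are centered. They have bounded fourth moments and converge jointly to a Gaussian pair $(Y,U)$. Call a profile \emph{typical} if it satisfies the following conditions.
\begin{itemize}
\item $|\frac1n\sum_i\sigma_T^{(2)}(c_i)+I_T|\le n^{-1/4}$ and $|U_n|\le n^{0.05}$.
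\item The number of costs in $[0,\rho]$ is within $n^{0.55}$ of its mean $e(1-T)n$.
\item For all $\tau\le n^{-1/3}$, the numbers of costs in $[\rho-\tau,\rho]$ and in $(\rho,\rho+\tau]$ are within $n^{0.4}$ of their means.
\end{itemize}
By Chernoff bounds, with a union bound over the multiples $\tau$ of $1/n$, a profile is typical with probability $1-o(1/n)$.

\begin{lemma}\label{lem:weights}
The functions $W$ and $W'$ are bounded uniformly in $n$. On typical profiles, both equal $\varphi(Y_n)+o(1)$ and so are positive for large $n$. Moreover,
\[
\E[\val\cdot W]\le\sum_\xi\pi_\xi\big(Bz_\xi+n(1-z_\xi T)\big)+o(1).
\]
\end{lemma}
\begin{proof}
The first two claims follow from the uniform Taylor expansion
\[
\prod_ih_{z_\xi}(c_i)=\exp\Big(\mathrm i\xi Y_n-\frac{\xi^2}{2n}\sum_i\sigma_T^{(2)}(c_i)+O(n^{-1/2})\Big).
\]
Summing Lemma~\ref{lem:indifferent} over $i$ and $\xi$ gives
\[
\E[\val\cdot W]=\E[\pay\cdot W']+\sum_i\E[x_i\mathbf 1\{c_i=0\}W].
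\]
On typical profiles, we use $\pay\le B$ and $x_i\le1$. All the sums involved are $O(n)$, so the other profiles contribute $o(1)$.
\end{proof}

\subsection{Comparison with the Optimum}

\begin{lemma}\label{lem:opt}
Let $\Gamma=B+\sum_i(\rho-c_i)^+-\rho\OPT$. On typical profiles, $\OPT=(1+o(1))e(1-T)n$ and
\[
\Gamma\le(1+o(1))\frac{U_n^2}{2\rho^2e^2(1-T)}+o(1).
\]
\end{lemma}
\begin{proof}
Start from the agents with $c_i\le\rho$, whose total cost is $B+\sqrt nU_n$. The optim exhausts the budget by adding or removing the $(1+o(1))\sqrt n|U_n|/\rho$ agents closest to $\rho$ on one side, the last of them fractionally. This gives the estimate of $\OPT$. The quantity $\Gamma$ is the sum of $|c_i-\rho|$ over these agents, with the last one weighted by her fraction.

The density of $P_1$ at $\rho$ is $e^2(1-T)$. By typicality, the $k$-th of these agents has $|c_i-\rho|\le(1+o(1))(k+n^{0.4})/(ne^2(1-T))$. Summing over the $O(n^{0.55})$ values of $k$ gives the bound on $\Gamma$.
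\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\int(\rho-t)^+dP_z=(1-zT)\ell(z)$, where $\ell(z)=-\ln(1-z\rho)/z$. By Lemmata~\ref{lem:weights} and~\ref{lem:opt} and the central limit theorem,
\[
\E[(\rho\OPT-\val)W]\ge\sum_\xi\pi_\xi J(z_\xi)-\frac{\E[U^2\varphi(Y)]}{2\rho^2e^2(1-T)}-o(1),
\]
where $J(z)=B(1-z)+n(1-zT)(\ell(z)-1)$.

Now $\ell(1)=1$, $\ell'(1)=e-2$ and $\ell''(1)=(e-2)^2+1$. Our choice of $B$ gives $J(1)=J'(1)=0$. Therefore
\[
J(z_\xi)\to\xi^2j_T,\qquad\text{where}\quad j_T=T(e-2)-\tfrac12(1-T)\big((e-2)^2+1\big).
\]
Gaussian integration by parts gives
\[
\sum_\xi\pi_\xi\xi^2=-\E\varphi''(Y)=\frac1{I_T}-\frac{\E[Y^2\varphi(Y)]}{I_T^2}.
\]
Conditioning on $Y$ gives
\[
\E[U^2\varphi(Y)]=\Var U-\frac{\Cov(U,Y)^2}{I_T}+\frac{\Cov(U,Y)^2}{I_T^2}\,\E[Y^2\varphi(Y)].
\]

We can make $\E[Y^2\varphi(Y)]$ arbitrarily small. Take a positive continuous function with a long period that is concentrated near the multiples of the period. Approximate it uniformly by a trigonometric polynomial, and normalize. For large $n$, our lower bound on $\E[(\rho\OPT-\val)W]$ then comes arbitrarily close to
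\[
\frac{j_T}{I_T}-\frac{\Var U-\Cov(U,Y)^2/I_T}{2\rho^2e^2(1-T)} .
\]
As $T\downarrow\rho$, we have $j_T\to(e^2-2e-1)/(2e)$, and this expression tends to $\gamma$ by Fact~\ref{fact:gamma}.

Fix $T$ and $\varphi$ so that $\E[(\rho\OPT-\val)W]\ge\gamma-\varepsilon/2$ for all large $n$. Recall that $\E W=1$, that $W>0$ on typical profiles, and that the other profiles contribute $o(1)$. Hence some typical profile has $\rho\OPT-\val>\gamma-\varepsilon$. Finally, take $n=\lceil(1+\varepsilon/2)/(e(1-T)\theta)\rceil$. For small $\theta$, Lemma~\ref{lem:opt} places the largeness of every typical profile in $((1-\varepsilon)\theta,\theta)$.
\end{proof}

Dividing the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} by $\OPT$ and letting $\varepsilon\to0$ proves Theorem~\ref{thm:main}. Since $\alpha$ is non-decreasing, it also follows that $\alpha(\theta)>e/(e-1)$ for every $\theta>0$.

\section{Multiple Levels of Service}\label{sec:levels}

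In the $k$-level model of~\cite{akmst}, agent $i$ is hired for $x_i\in\{0,\dots,k\}$ levels, at a cost of $c_i\le B/k$ per level. Her valuation is non-decreasing and concave on $\{0,\dots,k\}$, with $v_i(0)=0$. The benchmark is the best integral solution, and we define largeness as $\max_iv_i(k)$ divided by this benchmark.

Let $\alpha_k(\theta)$ be the analogue of $\alpha(\theta)$ for randomized mechanisms that are truthful and individually rational in expectation, and that respect the budget in every realization.

\begin{theorem}\label{thm:levels}
For every $k\ge1$, we have $1/\alpha_k(\theta)=1-1/e-\gamma\theta+o(\theta)$ as $\theta\to0$. The lower bound on $\alpha_k$ holds for linear valuations, even if the budget only has to be respected in expectation.
\end{theorem}
\begin{proof}
For the upper bound, interpolate the valuations linearly and run \Final. Round each allocation at random to one of the two adjacent levels, preserving its mean, and keep the payments unchanged. Expected costs and values do not change, and the fractional optimum is at least the integral one.

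For the lower bound, take linear valuations. The expected allocations and payments then form a mechanism for divisible agents. It suffices to modify the instance of Section~\ref{sec:lower} so that a solution which hires agents entirely or not at all can serve as the benchmark.

Add $n^2$ small agents of value $n^{-7/4}$ each, with total value $M=n^{1/4}$. Draw their costs per unit of value independently from $P_1$, and raise the budget by $(e-2)(1-T)M$. Keep $W$ and $W'$ as functions of the original costs only. Note that $|W-W'|=O(n^{-1/2})$ and $M/\sqrt n=o(1)$. Apply Lemma~\ref{lem:indifferent} with $z=1$ to the small agents. The bound of Lemma~\ref{lem:weights} then increases by at most
\[
(1-T)M+(e-2)(1-T)M+o(1)=\rho\cdot e(1-T)M+o(1).
\]

With probability $1-o(1/n)$, the small agents with rate at most $\rho$ have total value $e(1-T)M+o(1)$, and their cost equals the additional budget up to $o(1)$. With the same probability, those with rate in $(\rho,\rho+n^{-1/8}]$ have total value $\Theta(n^{1/8})$. Add the former to the optimal solution of Lemma~\ref{lem:opt}. That solution has at most one fractional agent, of rate $\rho+o(1)$. Replace her by some of the latter, and drop small agents of total value $o(1)$ if this is needed to meet the budget. The resulting integral solution exceeds the old fractional optimum by $e(1-T)M-o(1)$.

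The two increases cancel in $\rho\OPT-\val$, and the proof of Theorem~\ref{thm:lower} concludes as before.
\end{proof}

\section{Conclusion and Future Work}

We determined the first-order dependence of the optimal approximation ratio on the largeness of the market. The coefficient is the same for linear and for separable concave valuations. For mechanisms that are truthful and individually rational in expectation, it is also the same for every number of levels.

The value of $\alpha(1)$, which is the optimal ratio for affordable divisible agents with no restriction on largeness, is not determined here. It would also be useful to know how small $\theta$ must be before the expansion is accurate, since we have not quantified the threshold in Theorem~\ref{thm:upper}. In the $k$-level model, our lower bound applies to deterministic and universally truthful mechanisms, but our upper bound does not, and the corresponding first-order terms may be larger. Finally, one can ask whether the constant $\gamma$ survives polymatroid constraints or non-separable valuations.

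\end{document}
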